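# APPROXIMATION ERROR VERSUS COVERAGE ERROR OF THE BOOTSTRAP IN HETEROSCEDASTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bootstrap for a studentized kernel regression estimator can be judged by how well it approximates the distribution of the statistic, or by the coverage error of its one-sided intervals. Sommerfeld (1997) gave upper bounds of both kinds for the wild and the moment-oriented bootstrap. We ask which pairs of rates any procedure can attain. We assume an equidistant design, a smooth regression function, error moments of smoothness $r$, Cramér's condition, and a bandwidth of MISE-optimal order or moderately smaller. Let the approximation error be polynomially small in mean square, uniformly over an interval of levels. We find the least possible coverage error up to constants, apart from an additive term $n^{-r}$ in part of the range. The two criteria conflict. For MISE-optimal bandwidths and suitable smoothness, the least coverage error jumps by a power of $n$ at the order of accuracy of the wild bootstrap. At a single level the trade-off has a different exponent, which we also determine. If, at a single level, the approximation error need only be small in probability, the trade-off disappears up to an arbitrarily small power of $n$ and the same additive term.

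## 1 Introduction

The observations follow the heteroscedastic model

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1.1}$$

with independent centred errors. The target is $m(x_0)$ at a fixed $x_0\in(0,1)$. Fix integers $k\ge2$ and $s,r\ge1$, put $l=k+s$, and write $\|f\|_r=\max_{0\le j\le r}\sup|f^{(j)}|$. Let $\mathcal P$ be the class of models such that

**(A1)** $\|m\|_l\le L_1$, and $E\epsilon_i^j=\mu_j(x_i)$ with $\|\mu_j\|_r\le L_j$ for all $j\ge2$;

**(A2)** $\max_i\sup_{|t|\ge\rho}|E\exp\{\mathrm i(t_1\epsilon_i+t_2\epsilon_i^2)\}|\le C(\rho)<1$ for all $\rho>0$.

The constants $L_j$ and $C(\rho)$ do not depend on $n$. We take them large enough for $\mathcal P$ to contain the perturbations of the normal model written down in section 7.

The Gasser–Müller estimator is $\hat m=\sum_iw_iY_i$, where

$$w_i=\frac1h\int_{x_i-1/(2n)}^{x_i+1/(2n)}K\Big(\frac{x_0-x}{h}\Big)dx .$$

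The design points with $w_i\neq0$ form the *window*. Throughout we assume

**(A3)** $K$ is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$. It satisfies $\int K=1$, $\int y^jK=0$ for $1\le j<k$, $\int y^kK\ne0$ and $\int K^3\neq0$;

**(A4)** $nh^k\to\infty$ and $nh^{2k+1}=O(1)$.

The pivot is studentized by unsmoothed squared residuals from a local polynomial fit:

$$T=\frac{\hat m-m(x_0)}{\hat V^{1/2}},\qquad \hat V=\min_{\deg p<l}\sum_iw_i^2\{Y_i-p(x_i)\}^2 . \tag{1.2}$$

We set $T=0$ if $\hat V=0$, and write $F_P$ for the distribution function of $T$ under $P$.

Let $I\subset(0,1)$ be a compact interval of levels, possibly a single point. A *procedure* is any measurable, possibly randomized, family of critical values $\hat t(u)$, $u\in I$. It gives the intervals $[\hat m-\hat t(u)\hat V^{1/2},\infty)$. Put $\Delta=\sup_{u\in I}|F_P(\hat t(u))-u|$. The approximation error and the coverage error of the procedure are

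$$\mathrm{AE}_I=\sup_{P\in\mathcal P}(E_P\Delta^2)^{1/2},\qquad \mathrm{CE}_I=\sup_{P\in\mathcal P}\sup_{u\in I}|P(T\le\hat t(u))-u| . \tag{1.3}$$

If the $\hat t(u)$ are quantiles of a bootstrap distribution $\hat F$ and $F_P$ is continuous, then $\Delta\le\sup_t|\hat F(t)-F_P(t)|$. Our lower bounds use only continuous $F_P$, so they also hold with the Kolmogorov distance in place of $\Delta$.

Sommerfeld (1997) compared the wild bootstrap of Wu (1986) with the moment-oriented bootstrap of Bunke (1997), which smooths local estimators of the error moments. His theorem 4.1 bounds the approximation error, his theorem 5.1 bounds the coverage error, and he optimizes the two bounds separately. Coverage expansions for particular procedures are also given by Hall (1992), Neumann (1997) and Calonico, Cattaneo & Farrell (2018). Cavaliere et al. (2026) relate bias-corrected intervals to prepivoting. Calonico, Cattaneo & Farrell (2022), following Hall & Jing (1995), find the best coverage error within a class of Wald-type intervals. Minimax estimation of a sampling distribution goes back to Beran (1982). For kernel estimates of critical values in simulation-based tests, Zhao (2026) observes that estimation and calibration call for different bandwidths.

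We know of no earlier lower bound that links the two quantities in (1.3) over all procedures. We prove such bounds and construct procedures that attain them. For example, let $k=s=2$ and $h=n^{-1/5}$. The best approximation rate is then $n^{-2/9}$. Among procedures that attain it, the least coverage error depends on the sense in which they do so:

| Sense of the rate $n^{-2/9}$ | Least coverage error |
|---|---|
| mean square, over an interval of levels | of order $n^{-2/9}$ |
| mean square, at one level | $n^{-6/25+o(1)}$ |
| in probability, at one level | $n^{-2/5+o(1)}$ |

Our lower bounds use the Hammersley–Chapman–Robbins argument, which Derumigny & Schmidt-Hieber (2023) apply to the bias–variance trade-off first established by Low (1995). Their results do not carry over directly, because $\hat t$ and $T$ are dependent and the coverage error is not the bias of $\hat t$. The second row of the table comes from exploiting this dependence. Our upper bound iterates an Edgeworth correction, an idea found in Hall (1983), Beran (1987) and Hall & Martin (1988). What has to be added is a way to remove all stochastic terms from the coverage error without raising the order of the approximation error.

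Section 2 contains the Edgeworth expansions and section 3 the basic inequality. The main results are in section 4, for an interval of levels, and in section 5, for one level. Section 6 discusses their scope. Proofs follow in section 7 and technical lemmas in section 8.

We put $N=nh$, so that $N\ge\sqrt n$ for large $n$. All statements are for large $n$ and are uniform over $\mathcal P$. The letters $c,C$ denote positive constants. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$.

## 2 Edgeworth expansions

Put $K_i=Nw_i$, and let $\mathbf x_i$ be the vector of the powers $0,\dots,l-1$ of $(x_i-x_0)/h$. Define $S^0=(S_1,S_2,S_3)$ by

$$S_1=\frac{\sum K_i\epsilon_i}{\sqrt N},\qquad S_2=\frac{\sum K_i^2\{\epsilon_i^2-\mu_2(x_i)\}}{\sqrt N},\qquad S_3=\frac{\sum K_i^2\epsilon_i\mathbf x_i}{\sqrt N}.$$

Let $v=\operatorname{Var}S_1$ and $B=\sqrt N\{E\hat m-m(x_0)\}$. The matrix $\Gamma=N^{-1}\sum K_i^2\mathbf x_i\mathbf x_i^\top$ has a positive definite limit. Since $\hat V^{1/2}$ is a distance to a subspace, Taylor's formula for $m$ gives, when $\hat V>0$,

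$$T=\frac{S_1+B}{D+O(h^l)},\qquad D=\big(v+N^{-1/2}S_2-N^{-1}S_3^\top\Gamma^{-1}S_3\big)^{1/2}. \tag{2.1}$$

The term $O(h^l)$ is absent if $m$ is a polynomial of degree less than $l$ on the window.

The sums $M_j=\sum w_i(x_i-x_0)^j$ satisfy $M_0=1$ and $M_j=(-h)^j\int y^jK+O(h^{j-1}/n)$ for $j\geq 1$. By (A4),

$$|M_j|\le Ch^{\max(j,k)}\ \ (1\le j\le l),\qquad |M_k|\asymp h^k,\qquad |B|\le C\beta,\quad\text{where }\beta:=\sqrt Nh^k=O(1). \tag{2.2}$$

Critical values will depend on further sums. Split the indices into consecutive blocks of a fixed length. Only design points near $x_0$ will occur, so an incomplete last block plays no role. A *block sum* is a variable $\sum_\iota(p_\iota-Ep_\iota)$, where $p_\iota$ is a polynomial of bounded degree in the errors of block $\iota$. Its coefficients are known and have modulus at most $c_\iota$, where

$$\max_\iota c_\iota\le CN^{-1/2},\qquad\sum_\iota c_\iota^2\le C. \tag{2.3}$$

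Finitely many block sums can be written with common blocks. Call $S=(S^0,S^1)$ *admissible* if it has fixed dimension and each coordinate of $S^1$ is a block sum plus its own independent standard normal variable. A prime, as in $S'$ or $y'$, deletes the first coordinate.

Fix $q=l+r+2$ and $J=4q+4$. Let $\kappa$ collect the cumulants of $S$ of orders $j=2,\dots,J+1$, each multiplied by $N^{(j-2)/2}$. Let $\kappa^0$ be the part belonging to $S^0$. Let $e(y;\kappa)$ be the usual Edgeworth density, with terms up to order $N^{-(J-1)/2}$. Integrating out some coordinates of $e$ gives the Edgeworth density of the others.

**Lemma 2.1** *For admissible $S$, the vector $\kappa$ is bounded and $\operatorname{Cov}S$ has eigenvalues bounded away from zero. Uniformly over functions $H$ with $|\nabla H(y')|\le C(1+|y'|)^C$,*

$$P(S_1\le H(S'))=\int_{y_1\le H(y')}e(y;\kappa)\,dy+O(n^{-q}).$$

We also regard such integrals as functions of free parameters, such as $u$, $B$ and $\kappa$. These range over a small neighbourhood of a fixed compact set that contains all true values and on which the covariance matrices are positive definite.

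Write $O_\infty(\rho)$ for a function of the parameters that is $O(\rho)$ together with each of its derivatives. Call a function of the parameters and $y'$ *tame* if it and each of its derivatives are bounded by a polynomial in $|y'|$, uniformly in $n$.

In (2.1), replace the square root by a smooth positive function that is bounded, has bounded derivatives, and agrees with the square root near the range of $v$. This makes $D=D(y')$ tame and does not change $D(S')$ w.o.p. For tame $f$, and for $t$ in a fixed compact interval, put

$$\mathcal J[f]=\int_{y_1\le fD-B}e(y;\kappa)\,dy,\qquad G(t;B,\kappa^0)=\mathcal J[t].$$

**Lemma 2.2** *For tame $f,\tilde f$ and $0<\rho\le1$,*

$$\mathcal J[f+\rho\tilde f]=\mathcal J[f]+\rho\int\tilde fD\,e(fD-B,y';\kappa)\,dy'+O_\infty(\rho^2). \tag{2.4}$$

*Let $\kappa_{12}$ and $\kappa_{111}$ denote the entries $\operatorname{Cov}(S_1,S_2)$ and $\sqrt N\,ES_1^3$ of $\kappa^0$. Then*

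$$G(t;B,\kappa^0)=\Phi(t-B/\sqrt v)+O_\infty(N^{-1/2}), \tag{2.5}$$

$$G(t;0,\kappa^0)=\Phi(t)+\frac{3\kappa_{12}t^2-\kappa_{111}(t^2-1)}{6v^{3/2}\sqrt N}\,\phi(t)+O_\infty(N^{-1}), \tag{2.6}$$

$$F_P(t)=G(t;B,\kappa^0)+O(h^l+n^{-q}). \tag{2.7}$$

*The term $h^l$ is absent if $m$ is a polynomial of degree less than $l$ on the window.*

By (2.5), $\partial_tG\ge c$. The implicit function theorem shows that the solution of $G(t;B,\kappa^0)=u$ is

$$t^\circ(u;B,\kappa^0)=\Phi^{-1}(u)+B/\sqrt v+O_\infty(N^{-1/2}). \tag{2.8}$$

Thus the error moments act on the quantiles through a factor of order at most

$$\omega:=\beta+N^{-1/2}.$$

## 3 An inequality between the two errors

The first lemma holds for any pivot in any statistical model. Write $e_P(u)=P(T\le\hat t(u))-u$.

**Lemma 3.1** *Let $Q\ll P$, with likelihood ratio $L$, and let $T$ be the same function of the data under $P$ and $Q$. Let $F_P$ be continuous, with quantiles $t_P(u)$. Then every procedure satisfies*

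$$\Big|\int_I\{F_Q(t_P(u))-u\}\,du\Big|\le\int_I(|e_P|+|e_Q|)\,du+2\,\|\Delta\|_{L^2(P)}\|L-1\|_{L^2(P)}.$$

A procedure that is very accurate under $P$ therefore cannot follow the change from $F_P$ to $F_Q$, and the part it misses appears as coverage error. The next lemma supplies suitable pairs. Put $g_*=n^{-1/(2l+1)}$ and $\lambda_*=n^{-1/(2r+1)}$.

**Lemma 3.2** *Define $d$ and $\chi\le1$ in one of two ways.*

*(a) For $4h\le g\le g_*$, let $d=\beta g^s$ and $\chi=\sqrt{ng}\,g^l$.*

*(b) For $4h\le\lambda\le\max(4h,\lambda_*)$ and $a=\min\{\lambda^r,(n\lambda)^{-1/2}\}$, let $d=\omega a$ and $\chi=\sqrt{n\lambda}\,a$.*

*Then there are $P,Q\in\mathcal P$ with the following properties. The errors under $P$ are standard normal. Both regression functions vanish at $x_0$ and are polynomials of degree less than $l$ on the window. On any fixed compact interval, $F_Q-F_P$ has one sign and $|F_Q-F_P|\ge cd$. Finally, $\|L-1\|_{L^p(P)}\le C_p\chi$ for every fixed $p$.*

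## 4 Rates of convergence for an interval of levels

For a target accuracy $\delta$, define two bandwidths and a threshold:

$$g_\delta=h\,\delta^{-2/(2k+1)},\qquad\lambda_\delta=\frac{\omega^2}{n\delta^2},\qquad\delta_W=\frac{\omega}{\sqrt N}=h^k+\frac1{nh}.$$

The bandwidth $g_\delta$ will be used for the bias and $\lambda_\delta$ for the error moments. The threshold $\delta_W$ consists of those terms in Sommerfeld's bound for the wild bootstrap that do not involve the pilot bandwidth. Note that $\lambda_\delta>h$ exactly when $\delta<\delta_W$. Put

$$\eta(\delta)=\beta g_\delta^s+\omega\lambda_\delta^r\,1\{\delta<\delta_W\},\qquad\bar\eta(\delta)=\eta(\delta)+n^{-r}1\{\delta\ge\delta_W\}, \tag{4.1}$$

$$\delta_*=\beta g_*^s+\min(\delta_W,\ \omega\lambda_*^r). \tag{4.2}$$

The function $\eta$ is decreasing. No procedure has approximation error $o(\delta_*)$; see theorem 5.2. For $\delta\ge\delta_*$, substitution gives

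$$g_\delta\le g_*,\qquad\lambda_\delta\le\lambda_*\ \text{ if }\delta<\delta_W,\qquad\eta(\delta)\le\delta_* . \tag{4.3}$$

**Theorem 4.1** *Assume (A1) to (A4). Let $I$ have positive length, and let $\delta_*\le\delta\le n^{-\gamma_0}$ for a fixed $\gamma_0>0$.*

*(i) Every procedure with $\mathrm{AE}_I\le\delta$ has $\mathrm{CE}_I\ge c\,\eta(C\delta)$.*

*(ii) Some randomized procedure has $\mathrm{AE}_I\le C\delta$ and $\mathrm{CE}_I\le C\bar\eta(\delta)$.*

We have $\eta(C\delta)\asymp\eta(\delta)$ unless $\delta\asymp\delta_W$. The extra term $n^{-r}$ matters only where $\delta\ge\delta_W$ and $\eta(\delta)<n^{-r}$. Since $\eta(\delta)\ge\sqrt Nh^l\ge n^{-l}$, it never matters when $r\ge l$. This includes the case of equal smoothness emphasized by Sommerfeld.

For the MISE-optimal order $h\asymp n^{-1/(2k+1)}$ we have $\beta\asymp\omega\asymp1$ and $\delta_W\asymp n^{-k/(2k+1)}$. Hence

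$$\eta(\delta)\asymp(n\delta^2)^{-s/(2k+1)}+(n\delta^2)^{-r}1\{\delta<\delta_W\}. \tag{4.4}$$

If $r>k$, then $\delta_*\asymp n^{-s/(2l+1)}+n^{-r/(2r+1)}$. This is the rate that Sommerfeld states for the moment-oriented bootstrap under both criteria. Inserting $\delta\asymp\delta_*$, $\delta=n^{-\gamma_0}$ and $\delta\asymp\delta_W$ in (4.4) gives the following.

**Corollary 4.1** *In the setting of theorem 4.1, let $h\asymp n^{-1/(2k+1)}$ and $r>k$.*

*(a) Every procedure with $\mathrm{AE}_I=O(\delta_*)$ has $\mathrm{CE}_I\ge c\delta_*$. For every $\gamma>0$, some procedure with $\mathrm{AE}_I\to0$ has $\mathrm{CE}_I=O(n^{-s/(2k+1)+\gamma}+n^{-r})$.*

*(b) Let also $s>r(2k+1)$. Some procedure has $\mathrm{AE}_I=O(\delta_W)$ and $\mathrm{CE}_I=O(h^{s/(2k+1)}+n^{-r})$. For small enough $c$, every procedure with $\mathrm{AE}_I\le c\delta_W$ has $\mathrm{CE}_I\ge ch^r$.*

In case (b), improving the wild order of accuracy by a large enough constant factor costs a power of $n$ in coverage.

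## 5 Confidence intervals at a single level

Now let $I=\{u\}$. Because $m$ is smoother than $\hat m$ exploits, the data reveal the realized value of $T$ up to an error of order

$$\tau=\sqrt N g_*^l=(h/g_*)^{1/2}.$$

Small errors in a critical value affect coverage only if $T$ is close to it. One can therefore use a noisy but well calibrated critical value when $T$ appears to be close, and an accurate one otherwise. The next theorem shows how much this gains and that no other device gains more. Put

$$\delta'=\min(\delta^{2/3},\ \delta\tau^{-1/2}).$$

**Theorem 5.1** *Assume (A1) to (A4). Let $I=\{u\}$ and $\delta_*\le\delta\le n^{-\gamma_0}$. For every sufficiently small $\gamma>0$ the following hold.*

*(i) Every procedure with $\mathrm{AE}_I\le\delta$ has $\mathrm{CE}_I\ge c\,\eta(n^\gamma\delta')$.*

*(ii) Some randomized procedure has $\mathrm{AE}_I\le C\delta$ and $\mathrm{CE}_I\le C\bar\eta(n^{-\gamma}\delta')$.*

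The ratio $\delta'/\delta$ grows at least like a power of $n$, so this trade-off differs from that of theorem 4.1 in its exponent.

Sommerfeld states approximation errors in probability and coverage errors at a fixed level. In that formulation both can be made nearly optimal at once.

**Theorem 5.2** *Assume (A1) to (A4) and let $I=\{u\}$. Orders in probability are uniform over $\mathcal P$.*

*(i) No procedure has $\Delta=o_P(\delta_*)$. Every procedure with $\Delta=o_P(1)$ has $\mathrm{CE}_I\ge c\sqrt Nh^l$.*

*(ii) For every $\gamma>0$, some randomized procedure has $\Delta=O_P(\delta_*)$ and $\mathrm{CE}_I\le C(n^\gamma\sqrt Nh^l+n^{-r})$.*

## 6 Discussion

1. The coverage bounds in Sommerfeld's theorem 5.1 contain terms of order $(nh)^{-1+\gamma}$ and $(h/g)^{k+1}$, where $g$ is the pilot bandwidth. Theorem 4.1 shows that such terms can be removed at no cost in the order of the approximation error. The smoothing biases $\beta g^s$ and $\omega\lambda^r$ can be reduced only by giving up accuracy.

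2. The lower bounds on coverage use the approximation error at only one model, which has standard normal errors. They therefore also apply to procedures that choose between wild and smoothed moments from the data.

3. Assumption (A1) asks for smoothness $r$ of all error moments, whereas Sommerfeld asks for it only of $\mu_2$ and $\mu_3$. The lower bounds remain true for any larger class. The upper bounds use (A1) for a large finite number of moments.

4. Our pivot uses local polynomial residuals instead of kernel residuals. Sommerfeld's second pivot, which is studentized by a smoothed variance, is not treated. Our bounds are uniform over $\mathcal P$, whereas his are stated for a fixed model.

5. The attaining procedures are analytic corrections built from local moment estimators. They serve to establish rates and are not tuned for practice. We have not determined whether the term $n^{-r}$ in $\bar\eta$ is necessary. It arises from estimating products of moments at one design point from neighbouring observations.

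## 7 Proofs

**Proof of lemma 2.1:** A cumulant of order $j\ge3$ is $O(\sum c_\iota^j)=O(N^{-(j-2)/2})$. So $\kappa$ and all moments of $S$ are bounded. For $t=(t^0,t^1)$, the standard deviation of $t\cdot S$ is at least $|t^1|$, because of the normal variables. By lemma 8.1 it is also at least $c|t^0|-C|t^1|$. This gives the eigenvalue bound.

Let $\varphi$ be the characteristic function of $S$, let $\hat e$ be the Fourier transform of $e$, and let $\gamma>0$ be small. We distinguish four ranges of $t$.

- For $|t|\le N^\gamma$, Taylor expansion of the logarithms of the block characteristic functions, and then of the exponential, gives $|\varphi-\hat e|\le CN^{-J/2+C\gamma}$.
- For $N^\gamma<|t|\le c_0\sqrt N$ with $c_0$ small, symmetrization in each block gives
$$|\varphi(t)|^2\le\exp\{-\operatorname{Var}(t\cdot S)+C|t|^3N^{-1/2}\}\le e^{-c|t|^2}.$$
- For $|t^1|\ge N^{1/4}$, the normal variables give $|\varphi(t)|\le e^{-\sqrt N/2}$.
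- In the remaining range, $|t^0|\ge c_0\sqrt N/2$ and $|t^1|<N^{1/4}$. By lemma 8.1 and (A2), at least $cN$ blocks have a characteristic function of modulus at most $1-c$ at $(t^0,0)$. Passing to $(t^0,t^1)$ changes each by $O(N^{-1/4})$. Hence $|\varphi(t)|\le e^{-cN}$.

Let $\tilde S=S+n^{-q-2}\xi$, with $\xi$ an independent standard normal vector. Fourier inversion and $N\ge\sqrt n$ show that the density of $\tilde S$ differs from $e$ by at most $Cn^{-q-1+C\gamma}$ everywhere. Outside the ball of radius $N^\gamma$, both $|e|$ and the law of $\tilde S$ have mass $O(n^{-q})$. For small $\gamma$, their $L^1$ distance is therefore $O(n^{-q})$.

Finally, w.o.p. the event $\{S_1\le H(S')\}$ lies between the events $\{\tilde S_1\le H(\tilde S')\pm n^{-q}\}$. These shifts change the integral by $O(n^{-q})$, because $\int\sup_{y_1}|e|\,dy'\le C$. □

**Proof of lemma 2.2:** Each derivative of $e$ in $(y,\kappa)$ is bounded by $Ce^{-c|y|^2}$, so we may differentiate under the integral. Formula (2.4) is Taylor's formula in $\rho$ with integral remainder.

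For (2.5) and (2.6), expand in the same way, using

$$D=\sqrt v+\frac{y_2}{2\sqrt{vN}}+N^{-1}\times\text{tame}.$$

In (2.6), the term with $\kappa_{111}$ is the first Edgeworth term of $S_1$. The term with $\kappa_{12}$ arises because, under the leading normal density, $y_2$ has conditional mean $\kappa_{12}t/\sqrt v$ given $y_1=t\sqrt v$. Formula (2.7) follows from (2.1) and lemma 2.1. □

**Proof of lemma 3.1:** Put $H_u=1\{T\le\hat t(u)\}-1\{T\le t_P(u)\}$. Then $E_PH_u=e_P(u)$ and $E_QH_u=e_Q(u)+u-F_Q(t_P(u))$. Hence

$$F_Q(t_P(u))-u=e_Q(u)-e_P(u)-E_P[H_u(L-1)]. \tag{7.1}$$

If $H_u\ne0$, then $T$ lies between $\hat t(u)$ and $t_P(u)$, and so $|F_P(T)-u|\le\Delta$. Therefore $\int_I|H_u|\,du\le2\Delta$. Integrate (7.1) and apply the Cauchy–Schwarz inequality. □

**Proof of lemma 3.2:** Take a smooth $\psi$ with $0\le\psi\le1$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\psi_g(x)=\psi((x-x_0)/g)$. For $g\ge4h$, this function equals one on the window. In all cases $n^{-q}=o(d)$, so by (2.7) it suffices to compare the functions $G$.

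*Case (a).* Both models have standard normal errors. Let $m=0$ under $P$ and $m=g^s(x-x_0)^k\psi_g$ under $Q$. The models share $\kappa^0$, and their values of $B$ differ by $\sqrt NM_kg^s$, whose modulus is of order $d$. By (2.5), $\partial_BG\le-c$, which gives the claim about $F_Q-F_P$.

*Case (b) with $\beta\ge N^{-1/2}$.* Both models have $m=(x-x_0)^k$, so $|B|\asymp\omega$. Under $Q$ the errors are normal with variances $1+a\psi_\lambda(x_i)$. By scaling in (2.1), passing from $P$ to $Q$ has the same effect on the law of $T$ as replacing $B$ by $B/\sqrt{1+a}$. Use $\partial_BG\le-c$ again.

*Case (b) with $\beta<N^{-1/2}$.* Both models have $m=0$. Choose an odd function $\zeta$ with $|\zeta|\le1/2$, $\int y\zeta\phi=0$ and $\int y^3\zeta\phi\ne0$. Under $Q$, let $\epsilon_i$ have density $\phi\,\{1+a\psi_\lambda(x_i)\zeta\}$. Then $v$ is unchanged and $\kappa^0$ changes by $O(a)$. Under both models $\kappa_{12}=\kappa_{111}=N^{-1}\sum K_i^3\mu_3(x_i)$. By (2.6),

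$$F_Q(t)-F_P(t)=\frac{a}{\sqrt N}\Big\{\frac{\int K^3\cdot\int y^3\zeta\phi}{6v^{3/2}}\,(2t^2+1)\phi(t)+o(1)\Big\}.$$

The claim follows from (A3).

In all these models $\|m\|_l$ and each $\|\mu_j\|_r$ are bounded uniformly in $n$, since $a\le\lambda^r$. All error densities are at least $\phi/2$, which gives (A2).

It remains to bound $L$. We have $L=\prod(1+\xi_i)$, where under $P$ the $\xi_i$ are independent and centred, and $\|\xi_i\|_{L^p}\le C_p\theta_i$. Here $\theta_i=g^l\psi_g(x_i)$ in case (a) and $\theta_i=a\psi_\lambda(x_i)$ in case (b). Thus $\max\theta_i\to0$ and $\sum\theta_i^2\le C\chi^2$. For even $p$ we get $E(1+\xi_i)^p\le1+C\theta_i^2$, so the partial products are bounded in $L^p$. They form a martingale. Burkholder's and Minkowski's inequalities give $\|L-1\|_{L^p}^2\le C\sum\theta_i^2$. □

We shall use lemma 3.2 in the following form. Let $\theta\ge\delta_*$ and $\theta\to0$. Case (a) applies with $g=g_\theta$. If $2\theta<\delta_W$, case (b) applies with $\lambda=\lambda_\theta$ and $a=\lambda^r$, by (4.3). Choosing the available case with the larger $d$, we obtain a pair with

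$$d\ge\eta(2\theta)/2,\qquad\chi=d/\theta. \tag{7.2}$$

For these pairs $F_P$ is continuous. Indeed, $\{T=t\}$ lies, up to a null set, in the zero set of a nonzero polynomial in the normal errors.

**Proof of theorem 4.1:** *Part I (lower bound).* Apply lemma 3.1 to the pair (7.2) with $\theta=C_1\delta$. This gives $cd\le2\,\mathrm{CE}_I+Cd/C_1$. For large $C_1$, we conclude that $\mathrm{CE}_I\ge c\,\eta(2C_1\delta)$.

*Part II (upper bound).* We start from a plug-in quantile and correct it finitely many times.

*Step 1: initial estimators.* Put

$$\omega'=\begin{cases}\omega,&\delta<\delta_W,\\ \min(1,\delta\sqrt N),&\delta\ge\delta_W,\end{cases}\qquad\sigma_1=\frac\delta{\omega'},\qquad\sigma=\max(\delta,N^{-1/2}).$$

Then $c\omega\le\omega'\le C$ and $\sigma_1\le\sigma$. Also, $\sigma$ is at most a fixed negative power of $n$.

Lemma 8.3 gives a statistic $\hat B=\bar B+\delta Z$, where $Z$ is a block sum and $|\bar B-B|\le C\beta g_\delta^s$. The number $b=\bar B/\omega'$ is bounded, and $\hat B/\omega'=b+\sigma_1Z$.

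Each entry of $\kappa^0$ is a sum of boundedly many terms $N^{-1}\sum_ia_i\nu(x_i)$. Here the $a_i$ are known, bounded and supported on the window, and $\nu$ is a product of moment functions, so that $\|\nu\|_r\le C$. We define a version $\vartheta$ of $\kappa^0$ as follows.

If $\delta\ge\delta_W$, put $\vartheta=\kappa^0$. In this case $\sigma_1\ge N^{-1/2}$.

If $\delta<\delta_W$, put $\lambda=\lambda_\delta>h$. Obtain $\vartheta$ by replacing each $\nu$ by its least squares polynomial of degree $r-1$ on the design points with $|x_i-x_0|\le\lambda$. Then $|\vartheta-\kappa^0|\le C\lambda^r$. Each term of $\vartheta$ is a combination of $O(n\lambda)$ values $\nu(x_i)$ with known coefficients $O((n\lambda)^{-1})$. In this case $\sigma_1=(n\lambda)^{-1/2}$.

In both cases lemma 8.2 estimates $\vartheta$ with noise $\sigma_1$ times a vector of block sums. Add $\sigma_1$ times an independent standard normal variable to each coordinate of the estimators of $b$ and $\vartheta$. We obtain

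$$(\hat b,\hat\vartheta)=(b,\vartheta)+\sigma_1S^1+R,$$

where $S^{(1)}=(S^0,S^1)$ is admissible. Here and below, $R$ denotes a remainder with $|R|\le C(n^{-r}+h^l)$ w.o.p.

*Step 2: the plug-in quantile.* By (2.8),

$$t^*:=t^\circ(u;\omega'b,\vartheta)=\Phi^{-1}(u)+\omega'\Psi_0(u,b,\vartheta),\qquad\Psi_0=O_\infty(1).$$

We extend $\Psi_0$, and each $\Psi_j$ below, to all values of the estimated parameters by a smooth cutoff that equals one near the compact parameter set. The extensions have bounded derivatives of each order. The neighbourhood on which identities are asserted may shrink at each of the finitely many steps. Put

$$\hat t_1=\Phi^{-1}(u)+\omega'\Psi_0(u,\hat b,\hat\vartheta),\qquad f_1=\Phi^{-1}(u)+\omega'\Psi_0\big(u,(b,\vartheta)+\sigma_1y^1\big).$$

From now on $\mathcal J$ is formed with $\omega'b$ in place of $B$.

*Step 3: iteration.* We construct admissible vectors $S^{(j)}$, bounded statistics $\hat t_j(u)$, and known functions $f_j(u,\pi_j,y')$. Here $\pi_j=(b,\vartheta,\kappa^{(j)})$, and $\kappa^{(j)}$ collects the normalized cumulants of $S^{(j)}$. They will satisfy

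$$f_j=t^*+\delta\times\text{tame}, \tag{7.3}$$

$$\mathcal J[f_j]=G(t^*;\omega'b,\kappa^0)+O_\infty(\delta\sigma^{j-1}), \tag{7.4}$$

$$\sup_u\big|\hat t_j(u)-f_j(u,\pi_j,S^{(j)\prime})\big|\le C\omega'(n^{-r}+h^l)\quad\text{w.o.p.} \tag{7.5}$$

Relations (7.3) and (7.4) concern free parameters, while (7.5) is evaluated at their true values. For $j=1$, all three follow from $\omega'\sigma_1=\delta$, the mean value theorem and (2.4).

Suppose they hold for $j$. Since $\partial_tG\ge c$, the remainder in (7.4) can be written as

$$\delta\sigma^{j-1}\,\Psi_j(u,\pi_j)\,\partial_tG(t^*;\omega'b,\kappa^0),\qquad\Psi_j=O_\infty(1).$$

The function $\Psi_j$ is defined by explicit integrals, so it is known.

Each entry of $\kappa^{(j)}$ is a known constant plus a sum over blocks of polynomials in the error moments of that block. For a cumulant of order $p$, the coefficients are at most $CN^{(p-2)/2}c_\iota^p\le Cc_\iota^2$. Lemma 8.2 therefore applies, with scale $N^{-1/2}$ and with $C\sqrt Nc_\iota^2$ in place of $c_\iota$.

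Add $N^{-1/2}$ times a new standard normal variable to each resulting estimator. Append the normalized noises to $S^{(j)}$, and call the enlarged admissible vector $S^{(j+1)}$. Together with $\hat b$ and $\hat\vartheta$, this gives

$$\hat\pi_j=\pi_j+\Sigma S^{(j+1)\prime}+R,$$

where $\Sigma$ is a known matrix with entries of modulus at most $\sigma$. Define

$$\hat t_{j+1}=\hat t_j-\delta\sigma^{j-1}\Psi_j(u,\hat\pi_j),\qquad f_{j+1}=f_j-\delta\sigma^{j-1}\Psi_j(u,\pi_j+\Sigma y').$$

Then (7.3) persists, and so does (7.5), because $\delta\le\omega'$.

Enlarging the vector leaves $\mathcal J[f_j]$ unchanged, since the new coordinates integrate out. Moreover,

$$\Psi_j(u,\pi_j+\Sigma y')=\Psi_j(u,\pi_j)+\sigma\times\text{tame},$$

and by (7.3),

$$\int D\,e(f_jD-\omega'b,y')\,dy'=\partial_tG(t^*;\omega'b,\kappa^0)+O_\infty(\delta).$$

Thus (2.4) gives

$$\mathcal J[f_{j+1}]=\mathcal J[f_j]-\delta\sigma^{j-1}\{\Psi_j(u,\pi_j)\,\partial_tG+O_\infty(\sigma+\delta)\}.$$

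Since $\delta\le\sigma$, this is (7.4) for $j+1$.

*Step 4: conclusion.* Fix $j$ with $\sigma^{j-1}\le n^{-q}$ and take $\hat t=\hat t_j$. Put

$$\rho=\beta g_\delta^s+\omega'n^{-r}+\omega'|\vartheta-\kappa^0|.$$

Then $\rho\ge h^l\ge n^{-q}$ and $\rho\le C\bar\eta(\delta)$. Also $\rho\le C\delta$, by (4.3) and because $\omega'n^{-r}\le\delta\sqrt N/n$ when $\delta\ge\delta_W$.

By (2.1) and (7.5), w.o.p. the event $\{T\le\hat t(u)\}$ lies between the events $\{S_1\le f_jD-\bar B\pm C\rho\}$. Lemma 2.1 and (7.4) give

$$P(T\le\hat t(u))=G(t^*;\bar B,\kappa^0)+O(\rho)=u+O(\rho).$$

The last equality uses $|t^*-t^\circ(u;\bar B,\kappa^0)|\le C\omega'|\vartheta-\kappa^0|$. This proves the bound on $\mathrm{CE}_I$.

The statistic $\hat t$ is bounded and $S^{(j)}$ has bounded moments. So (7.3) and (7.5) give, for every $p$,

$$\Big\|\sup_{u\in I}|\hat t(u)-t^\circ(u;B,\kappa^0)|\Big\|_{L^p}\le C_p\delta. \tag{7.6}$$

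With (2.7), this proves $\mathrm{AE}_I\le C\delta$. □

**Proof of theorem 5.1:** *Part I (lower bound).* We replace the average over levels in lemma 3.1 by an average over shifts of $m(x_0)$ that cannot be reliably detected.

Take the pair (7.2) with $\theta=n^\gamma\delta'/2$, and write $t_P=t_P(u)$. For $|z|\le1$, obtain $P_z$ and $Q_z$ by adding $zg_*^l\psi_{g_*}$ to both regression functions. The added function is constant on the window. So the pivot still has the laws $F_P$ and $F_Q$, and as a function of the data it is

$$T_z=T_0-z\tau/(N\hat V)^{1/2}.$$

By translation, $L_z=dQ_z/dP_z$ has the same law under $P_z$ as $L$ has under $P$. The normal likelihood ratio $R_z=dP_z/dP$ has bounded moments of each order, because $ng_*^{2l+1}=1$. The Cauchy–Schwarz inequality gives

$$E_P|R_z(L_z-1)|^p\le(E_PR_z^{2p-1})^{1/2}(E_{P_z}|L_z-1|^{2p})^{1/2}\le C(d/\theta)^p.$$

Put $H_z=1\{T_z\le\hat t\}-1\{T_z\le t_P\}$ and $\Pi=\frac12\int_{-1}^1P(H_z\ne0)\,dz$. Apply (7.1) to $P_z,Q_z$, change measure to $P$, and average over $z$. Hölder's inequality gives

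$$cd\le2\,\mathrm{CE}_I+C(d/\theta)\,\Pi^{1-1/p}. \tag{7.7}$$

We claim that $\Pi\le C\delta'$. Put $\rho=\max(\tau,\delta^{2/3})$. Then $P(\Delta>\rho)\le\delta^2/\rho^2\le\delta'$. On $\{\Delta\le\rho\}$, relations (2.5) and (2.7) give $|\hat t-t_P|\le C(\Delta+n^{-q})$. Also $c\le N\hat V\le C$ w.o.p.

On these events, $H_z\ne0$ for some $z$ implies the event $E=\{|T_0-t_P|\le C\rho\}$, and $P(E)\le C\rho$. If $\rho=\delta^{2/3}$, then $\rho=\delta'$ and the claim follows. If $\rho=\tau$, note that the set of $z$ with $H_z\neq0$ has length at most $C|\hat t-t_P|/\tau$. Hence

$$\Pi\le C\delta'+C\tau^{-1}E_P[(\Delta+n^{-q})1_E]\le C\delta'+C\delta\tau^{-1/2}\le C\delta'.$$

Since $\delta'\ge\delta_*\ge1/n$, we have $\Pi^{1-1/p}/\theta\to0$ for $p>1/\gamma$. So (7.7) and (7.2) prove (i).

*Part II (upper bound).* Let $\theta\ge\delta_*$ be at most a fixed negative power of $n$. Let $\hat t_A$ and $\hat t_C$ be the critical values at level $u$ from theorem 4.1(ii), built for the accuracies $\delta_*$ and $\theta$ respectively. Let $\hat p$ be the least squares polynomial of degree $l-1$ fitted to the data with $|x_i-x_0|\le g_*$. Put $\tilde T=\{\hat m-\hat p(x_0)\}/\hat V^{1/2}$, and write $t^\circ=t^\circ(u;B,\kappa^0)$.

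Every $L^p$ norm of $\hat p(x_0)-m(x_0)$ is $O(g_*^l)$. Together with (7.6), this shows that for each $\gamma'>0$, w.o.p.,

$$|\tilde T-T|\le n^{\gamma'}\tau,\qquad|\hat t_A-t^\circ|\le n^{\gamma'}\theta,\qquad|\hat t_C-t^\circ|\le n^{\gamma'}\theta. \tag{7.8}$$

Put $\rho=n^{\gamma'}(\tau+2\theta)$, with $\gamma'$ so small that $\rho\to0$. Define

$$\hat t=\begin{cases}\hat t_C,&|\tilde T-\hat t_A|\le\rho,\\ \hat t_A,&\text{otherwise.}\end{cases} \tag{7.9}$$

Suppose (7.8) holds. In the second case of (7.9), $|T-\hat t_A|>|\hat t_C-\hat t_A|$, so $T$ lies on the same side of both critical values. Hence $\{T\le\hat t\}$ and $\{T\le\hat t_C\}$ agree w.o.p., and

$$\mathrm{CE}_I\le C\bar\eta(\theta). \tag{7.10}$$

In the first case of (7.9), $|T-t^\circ|\le2\rho$. By (2.7) and (7.6),

$$P(\hat t\ne\hat t_A)\le C\rho,\qquad\mathrm{AE}_I^2\le C\delta_*^2+Cn^{3\gamma'}\theta^2(\tau+\theta). \tag{7.11}$$

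Take $\theta=n^{-\gamma}\delta'$ and $\gamma'=\gamma/2$. For small $\gamma$ we have $\theta\ge\delta$ and $\rho\to0$. Since $\delta'^2(\tau+\delta')\le2\delta^2$, part (ii) follows. □

**Proof of theorem 5.2:** Apply lemma 3.2 with $g=g_*$ and with $\lambda=\max(4h,\lambda_*)$. One of the two pairs has $d\ge c\delta_*$. If $F_P(\hat t)-u=o_P(d)$ under $P$, then the same holds under $Q$, because $L$ is bounded in $L^2(P)$. Then $|F_Q(\hat t)-u|\ge cd$ with $Q$-probability tending to one. This proves the first claim of (i).

For the second claim, take $g=4h$, so that $d\asymp\chi\asymp\sqrt Nh^l$. If $\Delta=o_P(1)$, then

$$P(H_u\ne0)\le P(|F_P(T)-u|\le\Delta)\to0.$$

By the Cauchy–Schwarz inequality, the last term of (7.1) is $o(d)$. Hence $\mathrm{CE}_I\ge cd$.

For (ii), use (7.9) with $\theta=n^{-\gamma_0}$. Choose $\gamma_0$ so small that $\theta\ge\max(\delta_*,\delta_W)$ and $2s\gamma_0/(2k+1)\le\gamma$. Then (7.10) is the required coverage bound. By (7.11), $\hat t=\hat t_A$ with probability tending to one, so $\Delta=O_P(\delta_*)$. □

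## 8 Some technical lemmas

**Lemma 8.1** *For $t^0=(t_1,t_2,t_3)$, put $\alpha_i=(t_1K_i+K_i^2\,t_3\cdot\mathbf x_i,\ t_2K_i^2)$. At least $cN$ indices satisfy $|\alpha_i|\ge c|t^0|$, and $\operatorname{Var}(t^0\cdot S^0)\ge c|t^0|^2$.*

**Proof:** Let $p$ be the polynomial with coefficient vector $t_3$. The quadratic form $N^{-1}\sum|\alpha_i|^2$ converges to

$$\int\{t_1K(-y)+K(-y)^2p(y)\}^2dy+t_2^2\int K^4 .$$

If the limit vanishes, then $t_2=0$, and $t_1+K(-y)p(y)=0$ on the open set where $K(-y)\ne0$. Approaching a boundary point of that set gives $t_1=0$, and then $p=0$. So the limit is positive definite. Only $O(N)$ of the $\alpha_i$ are nonzero, and $|\alpha_i|\le C|t^0|$. The first claim follows.

Up to centring, $t^0\cdot S^0=N^{-1/2}\sum\alpha_i\cdot(\epsilon_i,\epsilon_i^2)$. The inequality $|Ee^{\mathrm iX}|^2\ge1-\operatorname{Var}X$ and (A2) give $\operatorname{Var}\{\alpha\cdot(\epsilon_i,\epsilon_i^2)\}\ge\{1-C(1)^2\}|\alpha|^2$. This proves the second claim. □

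The next lemma uses a product form of the local difference estimators of Bunke (1997) and Sommerfeld (1997).

**Lemma 8.2** *Let $(c_\iota)$ satisfy (2.3), and let the scale $\sigma>0$ satisfy $\sigma\sum c_\iota\le C$. Let $\nu=\sum_\iota\nu_\iota$, where $\nu_\iota$ is a polynomial of bounded degree in the error moments of bounded order of block $\iota$. Suppose its coefficients are known and have modulus at most $\sigma c_\iota$. Then there is a statistic*

$$\hat\nu=\nu+\sigma Z+R,$$

*where $Z$ is a block sum and $|R|\le C(n^{-r}+h^l)$ w.o.p.*

**Proof:** Merge the blocks into longer ones, of a fixed length large enough for the choices below.

Take an index $i'$ and $j$ disjoint sets of $l$ other indices in the same long block. Let $\tilde m_1,\dots,\tilde m_j$ be the values at $x_{i'}$ of the polynomials of degree $l-1$ that interpolate the data on these sets. Put

$$U=\prod_{a=1}^j(Y_{i'}-\tilde m_a).$$

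The interpolation weights are bounded, and $m$ contributes $O(n^{-l})$ to each factor. Let $U^0$ be the same expression with $\epsilon$ in place of $Y$. Then $\|U-U^0\|_{L^p}\le C_pn^{-l}$. Conditioning on $\epsilon_{i'}$ gives $EU^0=\mu_j(x_{i'})$.

Now take $r$ such statistics with distinct centres, and combine them by Lagrange interpolation at any $x_i$ in the long block. The part of the result that depends only on the errors has expectation $\mu_j(x_i)+O(n^{-r})$. To estimate a product of moments, multiply estimators built on disjoint sets of indices.

Substitute these products for the monomials in $\nu$ to obtain $\hat\nu$. The part depending only on the errors is, after centring, $\sigma$ times a block sum. Since $\sigma\sum c_\iota\le C$, the remainder consists of a deterministic term $O(n^{-r})$ and a term whose $L^p$ norms are $O(n^{-l})$. The latter is at most $h^l=N^ln^{-l}$ w.o.p., by Markov's inequality. □

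**Lemma 8.3** *For $\delta_*\le\delta\le1$ there is a statistic $\hat B=\bar B+\delta Z$, where $Z$ is a block sum, $\bar B$ is nonrandom and $|\bar B-B|\le C\beta g_\delta^s$.*

**Proof:** Put $g=g_\delta\ge h$. Let $\hat p(x)=\sum_{j<l}\hat a_j\{(x-x_0)/g\}^j$ be the least squares fit to the data with $|x_i-x_0|\le g$. Each $\hat a_j$ is linear in the data, with weights $O((ng)^{-1})$. Define

$$\hat B=\sqrt N\Big\{\sum_iw_i\hat p(x_i)-\hat p(x_0)\Big\}=\sqrt N\sum_{1\le j<l}\hat a_jM_jg^{-j},\qquad\bar B=E\hat B.$$

By (2.2), $|M_j|g^{-j}\le C(h/g)^k$. So $\hat B$ has $O(ng)$ nonzero weights, each at most

$$C\sqrt N(h/g)^k(ng)^{-1}=C\delta(ng)^{-1/2}.$$

Hence $(\hat B-\bar B)/\delta$ is a block sum.

Both $\bar B$ and $B$ are linear in $m$, and they agree on polynomials of degree less than $l$. The Taylor remainder of $m$ contributes $O(\sqrt N(h/g)^kg^l)=O(\beta g^s)$ to $\bar B$. It contributes $O(\sqrt Nh^l)=O(\beta g^s)$ to $B$. □
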